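\documentclass{llncs}
\usepackage{amsmath}
\begin{document}
\title{A Short Proof of V'yugin's Bounds for Games
with Unbounded One-Step Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Games of prediction with two experts and unbounded one-step gains are
considered. V'yugin proved that a version of the algorithm of following
the perturbed leader always earns a fixed fraction of the gain of the
best expert, and that it can earn almost all of this gain when the
deviation of the game is small. We give a short proof of this theorem,
for the same algorithm and with better constants. The first bound holds
at each step separately. For the second, we compare the regret with the
area under one curve. No auxiliary predictor is used.
\end{abstract}

\section{Introduction}\label{intro}

In prediction with expert advice, {\it Learner} chooses one expert from
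a pool at each step $t=1,2,\dots$, knowing only the past gains of the
experts. The gains of step $t$ are then revealed, and Learner collects
the gain of the chosen expert. Learner wants the total to be close to
that of the best expert. The expected shortfall is called {\it regret}.

The method of following the perturbed leader (FPL) adds random noise to
the cumulative gains and chooses the expert with the largest sum. It is
due to Hannan~\cite{Han57} and to Kalai and Vempala~\cite{KaV2005}.
Hutter and Poland~\cite{HuP2004} analysed it with a variable learning
rate. These papers assume bounded one-step gains. This assumption was
weakened in different ways by Poland and Hutter~\cite{PoH2005},
Allenberg et al.~\cite{AAGO2006} and Cesa-Bianchi et al.~\cite{CMS2007}.

V'yugin~\cite{Vyu2008} considered two experts with arbitrary nonnegative
gains and made the noise proportional to the cumulative gain of the
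leader. His main result \cite[Theorem~2]{Vyu2008} consists of two lower
bounds on the expected gain, one for all games and one for games of
small deviation. Both are obtained through an infeasible predictor that
sees the current gains and the next learning rate. Its probabilities are
compared with those of FPL by conditioning on one noise variable
(Theorem~3 there). Its gain is then bounded by the ``be the leader''
induction and an estimate of the expected maximum of the noise
(Theorem~4 there). The later paper~\cite{Vyu2011}, which treats any
finite pool with another learning rate, keeps this scheme.

In this paper we prove the theorem without any of these steps. The first
bound holds because neither expert ever has probability less than
$\frac12e^{-1/\mu}$, where $\mu$ is the parameter of the algorithm. For
the second, we view the regret as a Riemann sum for the area under the
tail of the noise distribution, taken from zero to the signed gap between
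the experts. Whatever the sign of the gap, this area can only grow when
the noise grows. So the sum telescopes, and the change of the learning
rate from one step to the next never has to be estimated.

The tools have precedents. Harvey et al.~\cite[Proposition~2.3]{HLPR2020}
write the regret for two experts with binary losses as a discrete
integral with respect to the gap. Kapralov and Panigrahy~\cite{KaP2011}
use the integral of the prediction rule as a potential; see
also~\cite{GHP2022}. Abernethy et al.~\cite{ALST2014} analyse FPL in any
dimension by bounding the Hessian of the expected perturbed maximum and
its distance from the true maximum. They also describe the
one-dimensional case by a distribution function. Up to sign and linear
terms, our area is their potential for two experts, and inequality
(\ref{regret}) below has the usual form of such bounds.
Chernov~\cite{Che2010} derives its analogue for a different algorithm,
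exponential weights, from the inequalities of Hoeffding and Jensen. Our
contribution is the reduction of V'yugin's theorem to the two
observations of the preceding paragraph. The proofs use no result from
the papers cited.

\section{Games of two experts with unbounded gains}\label{games}

A game $G$ is a sequence of pairs of one-step gains $s^1_t,s^2_t\ge0$,
$t=1,2,\dots$. We allow both gains to be positive at the same step. Put
$$
s^i_{1:t}=s^i_1+\dots+s^i_t,\qquad
v_t=\max\{s^1_{1:t},s^2_{1:t}\},\qquad
s_t=\max\{s^1_t,s^2_t\},
$$
and let $d_t=s^1_{1:t}-s^2_{1:t}$ be the signed {\it gap}. Empty sums are
zero. Clearly,
$$
d_0=0,\qquad |d_t|\le v_t,\qquad v_{t-1}\le v_t\le v_{t-1}+s_t .
$$
As in~\cite{Vyu2008}, the game is {\it non-degenerate} if $v_t\to\infty$,
and its {\it deviation} is then
$$
{\rm Dev}(G)=\limsup_{t\to\infty}\frac{s_t}{v_t}.
$$
If Learner follows a randomly chosen expert $I_t$ at step $t$, the
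expected one-step and cumulative gains are
$$
l_t=s^1_tP\{I_t=1\}+s^2_tP\{I_t=2\},\qquad l_{1:T}=l_1+\dots+l_T .
$$

\section{Performance of the algorithm of following the perturbed leader}
\label{main}

Fix $0<\mu<1$. Let $\xi^i_t$, $i=1,2$, $t\ge1$, be independent random
variables with density $e^{-x}$, $x\ge0$. The scale of the noise, that
is, the inverse of the learning rate, is\footnote{The summand $1$ is the
convention $s^1_0=s^2_0=1$ of~\cite{Vyu2008}. We do not count it as a
gain; crediting it to the experts and to Learner alike preserves the
bounds of Theorem~\ref{th-main}. One may also take $a_t=\mu v_t$ and toss
a fair coin while $v_t=0$. The proof covers this variant if the zero
values of $a_t$ are replaced by the first positive one.}
$$
a_t=\mu(1+v_t).
$$

{\bf FPL algorithm}~\cite{Vyu2008}.

\noindent FOR $t=1,2,\dots$

Follow the expert $I_t=i$ for which $s^i_{1:t-1}+a_{t-1}\xi^i_t$ is
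larger.

Observe $s^1_t$ and $s^2_t$, and collect $s^{I_t}_t$.

\noindent ENDFOR

Ties have probability zero. V'yugin's theorem consists of the outer
inequality in (\ref{first}) and the inequality (\ref{second}).

\begin{theorem}\label{th-main}
Let $0<\mu<1$. In any game, the FPL algorithm satisfies
\begin{equation}\label{first}
l_{1:T}\ge\tfrac12e^{-1/\mu}\,v_T\ge e^{-2/\mu}(1-\mu)\,v_T
\end{equation}
for all $T$. If the game is non-degenerate and
${\rm Dev}(G)\le\frac12\mu\delta$, where $0<\delta<1$, then
\begin{equation}\label{second}
l_{1:T}\ge(1-\delta)(1-\mu)\,v_T
\end{equation}
for all sufficiently large $T$.
\end{theorem}
{\it Proof}. Let $Q(u)=P\{\xi^2_t-\xi^1_t>u\}$. For $u\ge0$ we have
$Q(u)=E(e^{-u-\xi^1_t})=\frac12e^{-u}$, and $Q(-u)=1-Q(u)$ by symmetry.
Thus $Q$ is decreasing and $|Q'|\le\frac12$. By the definition of the
algorithm,
$$
P\{I_t=2\}=Q(d_{t-1}/a_{t-1}),\qquad P\{I_t=1\}=Q(-d_{t-1}/a_{t-1}).
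$$

{\it All games}. Since $|d_{t-1}|/a_{t-1}\le1/\mu$, both probabilities
are at least $Q(1/\mu)=\frac12e^{-1/\mu}$. Hence
$l_t\ge\frac12e^{-1/\mu}s^i_t$ for $i=1,2$. Summing over $t$ and using
$\frac12>e^{-1/\mu}$, we obtain (\ref{first}).

{\it The regret as an area}. Consider the oriented area
$$
A_t(d)=\int_0^d Q(x/a_t)\,dx .
$$
When $a$ grows, $Q(x/a)$ increases for $x>0$ and decreases for $x<0$.
Since $a_{t-1}\le a_t$, for $d$ of either sign we get
\begin{equation}\label{area}
A_{t-1}(d)\le A_t(d)\le\int_0^\infty\tfrac12e^{-x/a_t}\,dx=\frac{a_t}{2}.
\end{equation}
The function $Q(x/a_{t-1})$ differs from its value at $d_{t-1}$ by at
most $|x-d_{t-1}|/(2a_{t-1})$. Therefore the one-step regret against
Expert~1 is
\begin{align*}
s^1_t-l_t&=Q(d_{t-1}/a_{t-1})\,(d_t-d_{t-1})\\
&\le\int_{d_{t-1}}^{d_t}Q(x/a_{t-1})\,dx+\frac{(s^1_t-s^2_t)^2}{4a_{t-1}}.
\end{align*}
The integral equals $A_{t-1}(d_t)-A_{t-1}(d_{t-1})$, which by
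(\ref{area}) is at most $A_t(d_t)-A_{t-1}(d_{t-1})$. So the integrals for
$t\le T$ add up to at most $A_T(d_T)\le a_T/2$. The same argument applies
with the experts exchanged. Hence, in any game,
\begin{equation}\label{regret}
v_T-l_{1:T}\le\frac{a_T}{2}+\sum_{t=1}^T\frac{(s^1_t-s^2_t)^2}{4a_{t-1}}.
\end{equation}

{\it Games of small deviation}. We have
${\rm Dev}(G)\le\mu\delta/2<\mu\delta/(1+\mu\delta)$. So for all large
$t$,
$$
(1+\mu\delta)s_t\le\mu\delta v_t\le\mu\delta(v_{t-1}+s_t),
\qquad\mbox{whence}\qquad s_t\le\mu\delta v_{t-1}\le\delta a_{t-1}.
$$
Since $|s^1_t-s^2_t|\le s_t\le s^1_t+s^2_t$, the $t$th term of the sum in
(\ref{regret}) is then at most $\delta(s^1_t+s^2_t)/4$. These terms total
at most $\delta v_T/2$, and the finitely many earlier terms contribute a
constant. Thus
\begin{equation}\label{better}
l_{1:T}\ge\Bigl(1-\frac{\mu+\delta}{2}\Bigr)v_T-C,
\end{equation}
where $C$ does not depend on $T$. The coefficient of $v_T$ is strictly
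greater than $(1-\delta)(1-\mu)$, because $\mu\delta<(\mu+\delta)/2$.
As $v_T\to\infty$, (\ref{second}) follows.
$\triangle$

\medskip
{\bf Remark}. The constant $\frac12e^{-1/\mu}$ in (\ref{first}) is the
best possible for this algorithm: if the first two pairs of gains are
$(M,0)$ and $(0,M^2)$, then $l_{1:2}/v_2\to\frac12e^{-1/\mu}$ as
$M\to\infty$. A footnote to Theorem~2 of~\cite{Vyu2008} asks whether the
first bound can be raised for $\mu$ near $\frac12$. At $\mu=\frac12$,
(\ref{first}) raises its constant from $\frac12e^{-4}\approx0.009$ to
$\frac12e^{-2}\approx0.068$.

\section{Zero sum games}\label{zero}

The bounds for zero sum games \cite[Theorem~6]{Vyu2008} follow from the
same inequalities. Now $s^1_t=-s^2_t$ is any real number. The {\it volume}
of the game is $V_t=\sum_{j\le t}|s^1_j|$. The game is non-degenerate if
$V_t\to\infty$, and its deviation is then
${\rm Dev}(G)=\limsup_{t\to\infty}|s^1_t|/V_t$. Following~\cite{Vyu2008},
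we run the FPL algorithm on the nonnegative shifted gains
$s^i_t+|s^1_t|$. By $l_{1:T}$ we denote its expected gain in the original
game.

\begin{theorem}\label{th-zero}
Let $0<\mu<1$ and $\kappa=e^{-2/\mu}(1-\mu)$. In any zero sum game,
$$
l_{1:T}\ge\kappa|s^1_{1:T}|-(1-\kappa)V_T
$$
for all $T$. If the game is non-degenerate and
${\rm Dev}(G)\le\frac12\mu\delta$, where $0<\delta<1$, then
$$
l_{1:T}\ge(1-\delta)(1-\mu)|s^1_{1:T}|-(\delta+\mu)V_T
$$
for all sufficiently large $T$.
\end{theorem}
{\it Proof}. In the shifted game the best expert gains
$|s^1_{1:T}|+V_T$, and the expected gain of Learner is $l_{1:T}+V_T$.
So (\ref{first}) gives the first bound.

The shift can double the deviation, so for the second bound we apply
(\ref{regret}) directly. As above, $V_t=V_{t-1}+|s^1_t|$ implies
$|s^1_t|\le\mu\delta V_{t-1}\le\delta a_{t-1}$ for all large $t$. The
$t$th term of the sum in (\ref{regret}) is then
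$(s^1_t)^2/a_{t-1}\le\delta|s^1_t|$. Hence, for some constant $C$,
$$
l_{1:T}\ge\Bigl(1-\frac\mu2\Bigr)|s^1_{1:T}|
-\Bigl(\delta+\frac\mu2\Bigr)V_T-C.
$$
This implies the second bound as soon as $\mu V_T/2\ge C$.
$\triangle$

\end{document}
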